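# When Consistency Matters in Federated Learning: A Generalization Phase Transition for Relaxed Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) alternates local training with averaging. *FedInit* starts each local stage from a point extrapolated away from the client's previous model, with a coefficient $\beta$. Its original analysis bounds the generalization error by the divergence between local and global models, but no lower bound shows whether this divergence matters. We answer the question for smooth convex losses under client sampling, where one explicit number $\Gamma$ decides it. With $C$ clients and $n$ samples in total, $\Gamma<1-3/C$ gives generalization error $O(T/n)$ after $T$ rounds, with no divergence or heterogeneity term. Under interpolation, the best round then has excess risk $O(1/n)$. If $\Gamma>1+\beta+3/C$, there is an interpolation problem with identically distributed clients on which every round has excess risk at least $1/\mathrm{polylog}(n)$. The sample complexity therefore jumps from $O(1/\varepsilon)$ to $\exp(\varepsilon^{-\Omega(1)})$. The threshold $\Gamma=1$ is sharp as the participation ratio tends to zero.

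## 1 Introduction

Since *FedAvg* [1], disagreement among local models has been regarded as a main obstacle in FL. Sun, Shen and Tao [2] asked how this inconsistency enters the test error. They proposed *FedInit*, which uses relaxed initialization (RI) to bring local models together. They also gave a generalization bound containing the divergence $\Delta^t$ between the stored local models and the global model. From it they concluded that consistency governs generalization, and that the relaxed coefficient $\beta$ and local interval $K$ have optimal values.

An upper bound alone cannot establish this conclusion, because the divergence term may come from the proof. It also cannot rule out that RI causes overfitting.

We resolve both questions for smooth convex losses, outside a narrow window of parameters. Suppose that $N$ of $C$ clients are sampled in each round and take $K$ steps of size $\eta$ on $L$-smooth losses. With $p=N/C$ and $q=1-p$, define

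$$
\Gamma=\frac{K\eta L}{2-\eta L}\cdot\frac{\beta(1+\beta)\,q(1+q)}{(p-\beta q)^2}. \tag{1}
$$

Our contributions are the following.

- **Below $\Gamma=1$, inconsistency is harmless.** *FedInit* has generalization error of order $\eta KT/n$ for arbitrarily different clients (Theorem 1). Under interpolation it reaches excess risk $O(1/n)$ (Theorem 2).
- **Above $\Gamma=1$, RI can cause overfitting.** On a problem that *FedAvg* learns at rate $1/n$, *FedInit* overfits within $O(\log^3 n)$ rounds, and no choice of the number of rounds repairs the excess risk (Theorem 3). This is our main result.
- **The threshold constrains $K$ and $\beta$.** For $\beta\ll p\ll1$, the safe region is roughly $\beta\eta KL\le p^2$.

## 2 Related Work

**Consistency in FL.** Client drift is usually corrected by control variates [3] or dynamic regularization [4]. RI [2] changes only the starting point. A later analysis [5], as summarized in [6], treats decaying learning rates and obtains a stability bound that improves with $\beta$ under a condition on the schedule. These are upper bounds for non-convex losses. We know of no earlier generalization lower bound for RI. The observation that staleness acts like momentum goes back to [7].

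**Generalization in FL.** Gradient methods are stable on smooth convex losses because their steps are nonexpansive [8]. Federated versions of this argument appear in [9, 10]. RI places a negative weight on a stale model, so that argument no longer suffices. We use a quadratic storage function, in the spirit of the circle criterion and its use in optimization [11]. Theorem 2 also uses the on-average stability technique of [12].

**Instability and overfitting.** The closest negative result is due to Attia and Koren [13]. They show that Nesterov's method, whose momentum tends to one, is exponentially unstable on smooth convex losses. Instability does not by itself imply overfitting. We bound the risk from below, for a fixed coefficient and random participation, and locate the threshold.

Overfitting of gradient descent is known for non-smooth convex losses [14–17]. From that literature we borrow directions that the training sample does not penalize [18, 19], and the idea of recording the sample in the iterate and decoding it with a maximum [15, 16]. Smoothness makes our decoded signal polynomially small, so the main work is to amplify it.

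## 3 Methodology

### 3.1 Preliminaries

Client $i$ holds $S$ samples from a distribution $\mathcal D_i$. All $n=CS$ samples are independent. For a loss $\ell(w;z)$, let $f_i$ be the empirical risk of client $i$ and let $F_i(w)=\mathbb E_{z\sim\mathcal D_i}\ell(w;z)$. Set $f=\frac1C\sum_if_i$ and $F=\frac1C\sum_iF_i$.

### 3.2 Relaxed Initialization

We study *FedInit* without modification. Client $i$ stores its latest model $h_i^t$, with $h_i^0=w^0$. Round $t$ draws a uniform cohort $\mathcal N$ of $N$ clients, independently of the past. For $i\in\mathcal N$ it computes

$$
w_{i,0}^t=w^t+\beta(w^t-h_i^t),\qquad w_{i,k+1}^t=w_{i,k}^t-\eta g_{i,k}^t,\qquad h_i^{t+1}=w_{i,K}^t .
$$

Inactive clients keep their stored models, and $w^{t+1}=\frac1N\sum_{i\in\mathcal N}h_i^{t+1}$. The vector $g_{i,k}^t$ is the gradient on a uniformly drawn minibatch. *Full local gradients* means $g_{i,k}^t=\nabla f_i(w_{i,k}^t)$. The choice $\beta=0$ is *FedAvg*. The divergence term is

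$$
\Delta^t=\frac1C\sum_i\mathbb E\|h_i^t-w^t\|^2 .
$$

## 4 Theoretical Analysis

We first define the errors and state the assumptions, and then give the theorems. All proofs are in Appendix A.

### 4.1 Excess Risk in FL

Following [2], the generalization error and the excess risk are

$$
\mathcal E_G(T)=\mathbb E[F(w^T)-f(w^T)],\qquad \mathcal E_E(T)=\mathbb E[F(w^T)-\inf f].
$$

We also write

$$
\delta=p-\beta q,\qquad A=\frac p\delta,\qquad \nu=\frac{2-\eta L}{K\eta L}.
$$

### 4.2 Assumptions

**Assumption 1.** Every $\ell(\cdot;z)$ is convex, $L$-smooth and $L_G$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** $C\ge7$, $1\le N\le C/3$, $0<\eta L\le1$ and $0\le\beta<N/(C-N)$.

**Assumption 3.** The losses are nonnegative, and some $w^\star$ with $\|w^\star-w^0\|\le D$ satisfies $\ell(w^\star;z)=0$ for all $z$.

**Discussions.** We assume no bound on heterogeneity. The condition on $\beta$ says that $\delta>0$, and it implies $\beta<1/2$. Without it, Lemma 2 shows that a constant nonzero gradient already makes $\Delta^t$ unbounded. Under Assumption 3, $\mathcal E_E(T)=\mathbb EF(w^T)-\min F$.

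### 4.3 Main Theorems

#### 4.3.1 Generalization Error

A divergence term always suffices, by an elementary argument.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$
|\mathcal E_G(T)|\le\frac{2L_G^2\eta KT}{CS}+2\beta L_G\sum_{t<T}\sqrt{\Delta^t}.
$$

The second term need not shrink with the sample size. Below the threshold it can be removed.

**Theorem 1.** *Under Assumptions 1 and 2, if $\Gamma\le1-3/C$, then for every $T$ and every minibatch size,*

$$
|\mathcal E_G(T)|\le 6A\sqrt{1+\beta^2N}\;\frac{L_G^2\,\eta KT}{CS}.
$$

For fixed $\beta$, a learning rate proportional to $1/T$, as in Theorem 3 of [2], meets this condition once $T$ is large. On convex losses, that regime needs no divergence term.

#### 4.3.2 Excess Risk

The next two theorems fix $C,N,K,\eta,L,\beta$. Their constants depend only on these parameters.

**Theorem 2.** *Under Assumptions 1–3, with full local gradients and $\Gamma<1-3/C$,*

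$$
\frac1T\sum_{t<T}\mathcal E_E(t)\le cD^2\Big(\frac1T+\frac T{n^2}\Big).
$$

*In particular, $\inf_T\mathcal E_E(T)\le 2cD^2/n$.*

**Theorem 3.** *Let Assumption 2 hold with $\Gamma>1+\beta+3/C$, and use full local gradients. For every sufficiently large $S$, there are a loss satisfying Assumptions 1 and 3 with $L_G=D=1$, and one distribution shared by all clients, such that:*

*(a) $\mathcal E_G(T_0)\ge(\log n)^{-28}$ at some round $T_0=O(\log^3n)$;*

*(b) $\mathcal E_E(T)\ge(\log n)^{-28}$ for every $T\ge0$.*

By (a), the divergence term in Proposition 1 cannot be replaced above the threshold by any bound of the form $\mathrm{poly}(T)/n^{\Omega(1)}$.

By (b), the sample size from which the best round is guaranteed excess risk $\varepsilon$ is $\Omega(\exp(\varepsilon^{-1/28}))$. Below the threshold it is $O(1/\varepsilon)$. Theorem 2 applies to *FedAvg* on the same instance with the same $\eta$ and $K$, so the failure is caused by RI.

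#### 4.3.3 Divergence Term

We explain informally where (1) comes from. Lemma 1 gives an exact energy balance for the difference between two runs. In each round, RI injects $\beta(1+\beta)$ times the divergence of that difference. A local update that changes the difference by $u$ dissipates at least $\nu\|u\|^2$.

Suppose that $u$ varies slowly. The difference then moves at velocity $Au$. The age of a stored model has second moment $q(1+q)/p^2$, so the divergence is about $q(1+q)\|u\|^2/\delta^2$. Thus $\Gamma$ is the ratio of injected to dissipated energy.

Theorem 1 shows that no loss can do much better than this ratio. Theorem 3 nearly attains it with one fixed convex loss, whose almost flat direction rotates slowly as training proceeds.

**Selection of $K$.** The number $\Gamma$ is proportional to $K$. Every fixed $\beta>0$ therefore crosses the threshold when the local interval is long enough. *FedAvg* has no such limit.

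**Selection of $\beta$.** RI multiplies the long-run step length by $A$. The condition $\Gamma\le1$ forces $A(A-1)\le 6p/(5\eta KL)$, so the safe gain is small when $\eta KL\gg p$.

For example, take $C=100$, $N=10$, $K=5$ and $\eta L=0.01$, the largest learning rate allowed by Theorem 1 of [2]. Our upper bounds apply for $\beta\le0.054$, and our lower bound applies for $0.057\le\beta<1/9$. The value $\beta=0.1$ gives $\Gamma\approx47$.

## 5 Conclusion

On smooth convex losses, the role of consistency in *FedInit* depends on whether stale extrapolation injects more energy than local training dissipates. If it injects less, the method generalizes however much the clients disagree. If it injects more, the method can need superpolynomially many samples even for identically distributed clients.

**Limitations.** We do not decide the window $1-3/C<\Gamma\le1+\beta+3/C$, whose width is $O(p)$. Theorem 3 is an asymptotic worst-case result with a constant learning rate, full local gradients and dimension $e^{O(n\log n)}$. Its exponent is not optimized. It does not contradict the gains reported for neural networks in [2].

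## Appendix A. Proofs

We first prove the energy balance, then the upper bounds, and finally the lower bound. Assumption 2 holds throughout.

### A.1 Notation and Important Lemmas

A *state* is $\mathbf w=(w,h_1,\dots,h_C)$. Let $u_i=w_{i,K}-w_{i,0}$ be the update that client $i$ would make if selected. It is independent of the current cohort. The next state $\mathbf w^+$ is linear in $(\mathbf w,u)$. The lemmas below therefore also apply to single coordinates and to differences of runs.

For a family $b=(b_i)$, write $\bar b$ and $\sigma_b^2$ for its mean and variance over all clients. Write $\operatorname{avg}b$ and $\operatorname{var}b$ for its mean and variance over the cohort. Sampling without replacement gives

$$
\mathbb E\|\operatorname{avg}b-\bar b\|^2=\chi\sigma_b^2,\qquad \mathbb E\operatorname{var}b=(1-\chi)\sigma_b^2,\qquad \chi=\frac{C-N}{N(C-1)}.
$$

Note that $\chi\delta\le\chi p=q/(C-1)\le1/C$. Define $v=w-\bar h$, $\Sigma=\sigma_h^2$ and

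$$
\pi=A\Big[(1+\beta)w-\frac\beta N\sum_ih_i\Big]=w+\frac\beta\delta v,\qquad V=(1+\beta)\|w\|^2-\frac\beta N\sum_i\|h_i\|^2 .
$$

The divergence of the state is $\|v\|^2+\Sigma$. Completing the square gives

$$
V=\frac{\|\pi\|^2}A-\frac{\beta(1+\beta)}\delta\|v\|^2-\frac\beta p\Sigma. \tag{2}
$$

**Lemma 1 (Energy balance).** *For every cohort, $\pi^+=\pi+A\operatorname{avg}u$, and*

$$
V^+-V=\operatorname{avg}\big(\|h_i^+\|^2-\|w_{i,0}\|^2\big)+\beta(1+\beta)\operatorname{avg}\|w-h_i\|^2-(1+\beta)\operatorname{var}h^+ .
$$

*Proof.* First,

$$
(\pi^+-\pi)/A=(1+\beta)(w^+-w)-\beta(w^+-\operatorname{avg}h)=w^+-\operatorname{avg}w_{i,0}.
$$

For the second identity, substitute $\|w^+\|^2=\operatorname{avg}\|h_i^+\|^2-\operatorname{var}h^+$ and

$$
\|w_{i,0}\|^2=(1+\beta)\|w\|^2-\beta\|h_i\|^2+\beta(1+\beta)\|w-h_i\|^2. \qquad\blacksquare
$$

**Lemma 2 (Moments).** *Let $a_i=w-h_i$, $d_i=\beta a_i+u_i$, $b_i=a_i+d_i$ and $e_i=d_i-pb_i=qu_i-\delta a_i$. Taking expectations over the cohort,*

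$$
\mathbb Ev^+=q\bar b=(1-\delta)v+q\bar u,\qquad \mathbb E\|v^+\|^2=q^2\|\bar b\|^2+\chi\sigma_e^2,
$$

$$
\mathbb E\Sigma^+=q\Sigma+pq\|\bar b\|^2+p\sigma_d^2-p^2\chi\sigma_b^2 .
$$

*Proof.* We have $w^+=w+\operatorname{avg}d$ and $\bar h^+=\bar h+p\operatorname{avg}b$. Hence $v^+=v+\operatorname{avg}e$, which gives the first two formulas. Also $\Sigma^+=\frac1C\sum_i\|h_i^+-w\|^2-\|\bar h^+-w\|^2$, whose expectation is

$$
q(\|v\|^2+\Sigma)+p(\|\bar d\|^2+\sigma_d^2)-\|p\bar d-qv\|^2-p^2\chi\sigma_b^2 .
$$

This simplifies to the third formula. ∎

### A.2 Proofs for the Upper Bounds

#### A.2.1 A Storage Function

Put $\theta=(1-3/C)^{-1}\le7/4$, and define

$$
Q=\frac{2+\beta}\delta\|v\|^2+\frac\Sigma p,\qquad W=V+\theta\beta(1+\beta)Q .
$$

By (2),

$$
W=\frac{\|\pi\|^2}A+\frac{\beta(1+\beta)}\delta\big(\theta(2+\beta)-1\big)\|v\|^2+\frac{\theta\beta}p\Big(\beta+\frac3C\Big)\Sigma. \tag{3}
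$$

Thus $\sqrt W$ is a seminorm. Since $w=\pi-\beta v/\delta$ and $\beta/(1+\beta)<p$, Cauchy–Schwarz gives $\|w\|^2\le2AW$.

**Lemma 3.** *With $c_0=\theta\frac{C-4}{C-2}-1>0$,*

$$
\mathbb EW^+\le W+\frac1C\sum_i\Big(\|w_{i,0}+u_i\|^2-\|w_{i,0}\|^2+\theta\Gamma\nu\|u_i\|^2\Big)-c_0\beta(\|v\|^2+\Sigma).
$$

*Proof.* Let $J=q(1+q)/\delta^2$ and $m=\frac{1+q}{q\delta}=\frac{2+\beta}\delta+\frac1q$. Then $m(1-\delta)=\frac{2+\beta}\delta-1$.

Since $d=q(e/q)+pb$, convexity gives $\sigma_d^2\le\sigma_e^2/q+p\sigma_b^2$. Apply this to a fraction $\chi$ of the term $\sigma_d^2$ in Lemma 2:

$$
\mathbb EQ^+-Q+\|v\|^2+\Sigma\le m\big(\|q\bar b\|^2-(1-\delta)\|v\|^2\big)+m\chi\sigma_e^2+(1-\chi)\sigma_d^2 .
$$

Two more uses of convexity give

$$
\|q\bar b\|^2\le(1-\delta)\|v\|^2+\frac{q^2}\delta\|\bar u\|^2,\qquad \sigma_e^2\le\frac{q^2}{\chi\delta}\sigma_u^2+\frac{\delta^2}{1-\chi\delta}\Sigma .
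$$

The resulting coefficient of $\Sigma$ is $\frac{(1+q)\chi\delta}{q(1-\chi\delta)}\le\frac2{C-2}$. Hence

$$
\mathbb EQ^+-Q\le-\frac{C-4}{C-2}(\|v\|^2+\Sigma)+\frac JC\sum_i\|u_i\|^2+(1-\chi)\sigma_d^2 .
$$

Multiply by $\theta\beta(1+\beta)$ and add the expectation of Lemma 1. The coefficient of $\sigma_d^2$ is $(1+\beta)(1-\chi)(\theta\beta-1)\le0$. Finally, $\beta(1+\beta)J=\Gamma\nu$. ∎

#### A.2.2 Proofs of Proposition 1 and Theorem 1

Replace one sample by an independent copy from the same client. Couple the cohorts and minibatch indices, and call the second run $\widetilde w^t$. By exchangeability of the two copies, $|\mathcal E_G(T)|$ is at most $L_G$ times the average of $\mathbb E\|w^T-\widetilde w^T\|$ over the replaced sample.

Consider two local trajectories that use the same data, with difference $\epsilon_k$. Cocoercivity gives

$$
\|\epsilon_{k+1}\|^2\le\|\epsilon_k\|^2-\frac{2-\eta L}{\eta L}\|\epsilon_{k+1}-\epsilon_k\|^2.
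$$

Summing and using Cauchy–Schwarz,

$$
\|\epsilon_K\|^2\le\|\epsilon_0\|^2-\nu\|\epsilon_K-\epsilon_0\|^2. \tag{4}
$$

From a common starting point, the replacement changes its owner's output by a vector $e$ with $\mathbb E\|e\|\le2\eta KL_G/S$. This holds because steps are nonexpansive and the sample has expected weight $1/S$ in each minibatch.

Consequently, one round increases $\mathbb E\|w^t-\widetilde w^t\|$ by at most $2\beta\sqrt{\Delta^t}+2\eta KL_G/n$. This proves Proposition 1.

For Theorem 1, evaluate $W$ on the difference of the two states. If both runs used the same data in the current round, then (4), Lemma 3 and $\theta\Gamma\le1$ would give $\mathbb E\sqrt{W^+}\le\sqrt W$.

With probability $p$ the owner is selected, and the replacement adds $e$ to its stored model and $e/N$ to the global model. This added state has $\pi=Ae/N$, $v=qe/N$ and $\Sigma\le\|e\|^2/C$. Using (3), $\beta q/\delta=A-1$ and $(1+\beta)q<1$, its value of $W$ is at most

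$$
\Big(\frac{35}8A+\frac74\beta^2N\Big)\frac{\|e\|^2}{N^2}\le\frac92A(1+\beta^2N)\frac{\|e\|^2}{N^2}.
$$

The triangle inequality for $\sqrt W$ and the bound $\|w\|^2\le2AW$ now give

$$
\mathbb E\|w^T-\widetilde w^T\|\le Tp\cdot\frac{3A\sqrt{1+\beta^2N}}N\cdot\frac{2\eta KL_G}S. \qquad\blacksquare
$$

#### A.2.3 Proof of Theorem 2

For $\lambda\in[0,1]$, convexity and cocoercivity give

$$
\langle\nabla f_i(w),w-w^\star\rangle\ge\lambda f_i(w)+(1-\lambda)\|\nabla f_i(w)\|^2/L .
$$

Since $\theta\Gamma<1$, we can choose $\lambda>0$ with $\frac1K\big(\frac{2(1-\lambda)}{\eta L}-1\big)\ge\theta\Gamma\nu$. Apply Lemma 3 to the state minus $w^\star$ and sum over rounds:

$$
\sum_t\Big(\frac1C\sum_{i}\sum_{k<K}\mathbb Ef_i(w_{i,k}^t)+\beta\Delta^t\Big)\le cD^2. \tag{5}
$$

Nonnegative smooth losses satisfy $\|\nabla\ell\|^2\le2L\ell$ and $\ell(w')\le2\ell(w)+L\|w-w'\|^2$. Thus (5) implies $\sum_t\mathbb Ef(w^t)\le cD^2$.

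Let $w^{t,-j}$ be the run in which the loss of sample $z_j$, owned by client $i$, is replaced by zero. In the preceding proof, the perturbation now has norm at most $\frac\eta S\sum_k\|\nabla\ell(w_{i,k}^t;z_j)\|$. Apply Minkowski's inequality to $(\mathbb EW)^{1/2}$, then Cauchy–Schwarz and (5):

$$
\frac1n\sum_j\mathbb E\|w^T-w^{T,-j}\|^2\le\frac{cT}{S^2}\sum_{t<T}\frac1C\sum_{i,k}\mathbb Ef_i(w_{i,k}^t)\le\frac{cTD^2}{n^2}.
$$

Since $w^{T,-j}$ is independent of $z_j$,

$$
\mathbb EF_i(w^T)\le4\mathbb E\ell(w^T;z_j)+3L\,\mathbb E\|w^T-w^{T,-j}\|^2 .
$$

Averaging over samples and rounds completes the proof. ∎

### A.3 Proofs for the Lower Bound

#### A.3.1 Important Lemmas

Let $M_\gamma$ be the random linear map that performs one round with $h_i^+=\gamma w_{i,0}$.

**Lemma 4 (Linear stability).** *Fix $\gamma\in(0,1)$. Let $M$ be either $M_\gamma$ on all states, or $M_1$ on states with $\pi=0$. There are $\lambda<1$, $\alpha\in(2,4]$ and a norm $\|\cdot\|_*$, equivalent to the Euclidean norm with dimension-free constants, such that $\mathbb E\|M\mathbf w\|_*^\alpha\le\lambda^\alpha\|\mathbf w\|_*^\alpha$.*

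*Proof.* Iterate $M$ on a scalar state. Let $\mu^t$ be the mean stored model of the clients that are inactive in round $t$, and put $\rho=1-1/A<1$. The definition of $\pi$ gives

$$
\pi^{t+1}/A=w^{t+1}-\rho\mu^t .
$$

For $M_1$ this reads $w^{t+1}=\rho\mu^t$. For $M_\gamma$, Lemma 1 gives $\pi^{t+1}-\pi^t=-Akw^{t+1}$ with $k=(1-\gamma)/\gamma$. Hence

$$
\frac{(\pi^{t+1})^2-(\pi^t)^2}{A^2k}\le-2w^{t+1}(w^{t+1}-\rho\mu^t)\le\rho^2(\mu^t)^2-(w^{t+1})^2 .
$$

In both cases, $\sum_{t<T}(w^{t+1})^2\le c+\rho^2\sum_{t<T}(\mu^t)^2$.

Next, $\frac1C\sum_ih_i^2=\bar h^2+\Sigma$. Its expected next value is at most $q(\bar h^2+\Sigma)+p\,\mathbb E(w^+)^2+p\beta^2\Sigma$. Therefore

$$
\sum_{t<T}\mathbb E\big[(\bar h^t)^2+\tfrac34\Sigma^t\big]\le c+\sum_{t<T}\mathbb E(w^{t+1})^2 .
$$

Finally, $\mathbb E\mu^2=\bar h^2+\frac N{(C-N)(C-1)}\Sigma\le\bar h^2+\frac34\Sigma$.

These three bounds show that $\|\mathbf w^0\|_*^2:=\sum_t\mathbb E\|\mathbf w^t\|^2$ is finite. It is a quadratic form, which we extend to vector states by summing over coordinates. It satisfies

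$$
\mathbb E\|M\mathbf w\|_*^2=\|\mathbf w\|_*^2-\|\mathbf w\|^2\le\lambda_0\|\mathbf w\|_*^2
$$

for some $\lambda_0<1$. Also $\|M\mathbf w\|_*\le B\|\mathbf w\|_*$ for a constant $B$. Choose $\alpha$ so that $B^{\alpha-2}\lambda_0<1$. ∎

We use the lemma through Minkowski's inequality. Suppose that $\mathbf e^{t+1}=M\mathbf e^t+\mathbf b^t$ on decreasing events $\Omega_t$, each determined before the cohort of round $t$ is drawn. For $k\in\{2,\alpha\}$,

$$
\|\mathbf e^{t+1}1_{\Omega_t}\|_{L^k}\le c\lambda^{t-t_0}\|\mathbf e^{t_0}1_{\Omega_{t_0}}\|_{L^k}+c\max_{t_0\le t'\le t}\|\mathbf b^{t'}1_{\Omega_{t'}}\|_{L^k}. \tag{6}
$$

Call a negative partial gradient a *force*, and call $\mathbf w^\circ=\mathbf w-(\pi,\dots,\pi)$ the *spread*. The spread evolves by $M_1$, with input $O(\max_i\|u_i\|)$. So if all forces on a block of coordinates have norm at most $g$, its spread satisfies

$$
\sup_t\|(\mathbf w^t)^\circ\|_{L^\alpha}\le cg. \tag{7}
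$$

Write $\mathsf E_b[P](w)=\min_{w'}\{P(w')+\frac b2\|w-w'\|^2\}$ for the Moreau envelope. If $P$ is convex and $g$-Lipschitz, its envelope is convex, $b$-smooth and $g$-Lipschitz. The gradient of the envelope at $w$ is a subgradient of $P$ at a point within $g/b$ of $w$.

The next lemma is a form of smooth convex interpolation [20].

**Lemma 5 (Extension).** *Let $\Phi$ be convex and $b$-smooth on a convex set $\mathcal O$, and write $g_w=\nabla\Phi(w)$. Let $\mathcal K\subset\mathcal O$ be compact, with $w-(g_w-g_{w'})/b\in\mathcal O$ for all $w,w'\in\mathcal K$. Define*

$$
P=\max_{w'\in\mathcal K}\Big\{\Phi(w')+\frac{\|g_{w'}\|^2}{2b}+\langle g_{w'},\cdot-w'\rangle\Big\}.
$$

*Then $\mathsf E_b[P]$ has the same value and gradient as $\Phi$ on $\mathcal K$.*

*Proof.* At the point $w-(g_w-g_{w'})/b$, bound $\Phi$ below by convexity at $w'$ and above by smoothness at $w$. This gives

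$$
\Phi(w)\ge\Phi(w')+\langle g_{w'},w-w'\rangle+\|g_w-g_{w'}\|^2/(2b).
$$

This inequality says that the piece indexed by $w$ is maximal at $w-g_w/b$. That point is therefore the proximal point of $w$, and both claims follow. ∎

#### A.3.2 Proof of Theorem 3

Multiplying the loss by $\eta$, we may assume $\eta=1$. Fix $H<L$ such that $\Gamma_H>1+\beta+3/C$, where $\Gamma_H$ and $\nu_H$ are computed with $H$ in place of $L$. Use Lemma 4 with $\gamma=(1-H)^K$, taking a common $\lambda$ and $\alpha$ for its two cases.

A frequency $\psi\in(0,1]$ will be fixed in Step 5. Constants $c$ and $O(\cdot)$ depend on neither $n$ nor $\psi$. The notation $o(\cdot)$ refers to $n\to\infty$ with $\psi$ fixed. Set

$$
\omega=\frac1{\log n},\quad R=\omega^{-3/2},\quad t_1=\lceil\omega^{-7/4}\rceil,\quad t_0=3t_1,\quad T_0=\lceil(\psi\omega)^{-3}\rceil,\quad s^\star=\omega^{-4},\quad \kappa=n^{-13}.
$$

Since $\alpha>2$, we have $T_0R^{-\alpha}=o(1)$. The *points* of a round are its local iterates and the entries of its initial and final states.

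**Step 1: The instance.** Let $z$ be uniform on $\mathcal Z=\{1,\dots,n^3\}$, and let $\mathcal U$ be the family of $n$-element subsets of $\mathcal Z$. The model has coordinates

$$
s\in\mathbb R,\qquad \xi\in\mathbb R^{\mathcal Z},\qquad x,r\in\mathbb R^{\mathcal U},\qquad y\in\mathbb C^{\mathcal U},
$$

and starts at zero. We identify $\mathbb C$ with $\mathbb R^2$. Put

$$
b_U=s-AKt_1-\sum_{z'\notin U}\xi_{z'}-n^{-5}x_U .
$$

The loss is the sum of six terms.

| Term | Purpose |
|---|---|
| $\ell_0=\mathsf E_\omega[(s^\star-s)_+]$ | moves the clock $s$ |
| $\ell_1$, defined below | amplifies $x$ |
| $\ell_2=\mathsf E_\omega[Sn^{-4}(n^{-2}-\xi_z)_+]$ | records the sample in the tags $\xi$ |
| $\ell_3=\mathsf E_\omega[n^{-8}(\max_Ub_U)_+]$ | seeds the coordinate of $x$ indexed by the sample |
| $\ell_4=\mathsf E_\omega[\omega^9(\max_U(x_U-r_U)-\omega^5/4)_+]$ | pushes $r_U$ upward when $x_U$ is large |
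| $\ell_5=\mathsf E_\omega[(\max_{U\not\ni z}r_U)_+]$ | penalizes $r_U$ on data outside $U$ |

To define $\ell_1$, consider

$$
\Phi=\frac{\omega^5}2(s-s^\star)^2+\frac H2\|y-\omega e^{\mathrm i\psi s}x\|^2+\frac{\omega^3}2\|(x,y)\|^2
$$

on $\mathcal O=\{\|(x,y)\|\le3\omega^4\}$. There, the Hessian of the middle term in direction $(\dot s,\dot x,\dot y)$ is

$$
H\|\dot y-\omega e^{\mathrm i\psi s}\dot x\|^2+O\big(\omega^5|\dot s|\,\|(\dot x,\dot y)\|+\omega^9\dot s^2\big).
$$

The other two terms absorb the error. So for large $n$, $\Phi$ is convex and $b$-smooth on $\mathcal O$, with $b=(H+L)/2$.

On $\mathcal K=\{|s|\le2s^\star,\ \|(x,y)\|\le\omega^4\}$, its gradient in $(x,y)$ has norm at most $b\omega^4$. Lemma 5 therefore applies, and we let $\ell_1$ be the extension. It is $O(\omega)$-Lipschitz and has minimum zero at $(s^\star,0,0)$. It is also invariant under changing the sign of any pair $(x_U,y_U)$.

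For large $n$, the total loss is nonnegative, convex, $L$-smooth and $3$-Lipschitz. It vanishes for every $z$ at the point with $s=s^\star$, $\xi=n^{-2}\mathbf 1$ and $x=y=r=0$. This point has norm at most $2s^\star$.

**Step 2: Decoding the sample.** With probability $1-o(1)$ the samples are distinct. Condition on such a sample, and call its set $U^\star$.

Choose one tag from each client's sample and one unobserved tag. The forces on these are always at most $2n^{-4}$ and $n^{-8}$, respectively. The forces on $s$ and $x_{U^\star}$ are at most $3$. Since $\ell_5$ does not involve $r_{U^\star}$ on training data, the force on $r_{U^\star}$ always lies in $[0,\omega^9]$.

Let $\mathcal G_t$ be the event that both of the following hold for all $t'\le t$:

- each of these $C+4$ coordinates has spread at most $R$ times its force bound at time $t'$;
- if $t'\ge t_1/2$, every client was selected at least $pt'/2$ times before round $t'$.

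By (7), Markov's inequality and a Chernoff bound, $\mathbb P(\mathcal G_{T_0})=1-o(1)$. We claim that on $\mathcal G_t$, with $t\le T_0$, the following hold throughout round $t$.

1. For $U\ne U^\star$, we have $x_U=y_U=r_U=0$. Tags with the same owner are equal, and so are all unobserved tags.
2. The force on $s$ is $1+O(\omega)$.
3. The force of $\ell_3$ on $x_{U^\star}$ lies in $[0,\kappa]$, and equals $\kappa$ if $t\ge2t_1$.
4. The term $\ell_4$ exerts no force if $x_{U^\star}\le\omega^5/5$. It exerts force $\omega^9$ on $r_{U^\star}$ if $x_{U^\star}\ge\omega^5/3$.

We argue by induction over steps. By Lemma 1, each monitored coordinate is at most $cT_0$ times its force bound. Thus $|s|=o(s^\star)$, $|r_{U^\star}|=o(\omega^5)$ and $\sum_z|\xi_z|=o(1)$. Each training loss $\ell_2$ is also in its linear region. This gives claims 2 and 4, and shows that the pieces $U\ne U^\star$ of $\ell_4$ are inactive. It also gives $s=AKt(1+O(\omega))+O(R)$.

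Hence every $b_U\le-1$ when $t<t_1/2$, and every $b_U\ge1$ when $t\ge2t_1$. When $t\ge t_1/2$, observed tags are at least $2n^{-4}$, because $t_1\gg R$. Unobserved tags are at most $n^{-7}$. Therefore $b_{U^\star}-b_U\ge n^{-4}$ for $U\ne U^\star$.

Passing to the proximal point of $\ell_3$ changes each $b_U$ by at most $4n^{-5}/\omega$. So only $b_{U^\star}$ and the zero piece can be active, which gives claim 3.

Finally, $\ell_5$ is at its minimum on training data. By symmetry, $\ell_1$ exerts no force on a zero pair $(x_U,y_U)$. Thus claim 1 is preserved.

From now on, $x,y,r$ denote the $U^\star$ coordinates, and $\tilde y=y/\omega$. On $\mathcal G_t$ and inside $\mathcal K$, a local step is

$$
\begin{aligned}
x&\leftarrow x+\omega^2H\big(\operatorname{Re}(e^{-\mathrm i\psi s}\tilde y)-x\big)+\text{seed}+O\big(\omega^3(|x|+|\tilde y|)\big),\\
\tilde y&\leftarrow(1-H)\tilde y+He^{\mathrm i\psi s}x+O\big(\omega^3|\tilde y|\big).
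\end{aligned} \tag{8}
$$

Here the seed is the force in claim 3. Let $X_t$ be the value of $\pi$ on the state $\mathbf x^t$.

**Step 3: The initial signal.** Let $\Omega_t$ be the event that $\mathcal G_t$ holds and that $\|\mathbf x^{t'}\|+\|\tilde{\mathbf y}^{t'}\|\le\sqrt\kappa$ for all $t'\le t$. Put $m=\max_{t<t_0}\|\mathbf x^{t+1}1_{\Omega_t}\|_{L^\alpha}$.

By (6) and (8), the corresponding norms of $\tilde{\mathbf y}$ are $O(m+\kappa)$. The force on $x$, apart from the seed, therefore has norm $O(\omega^2(m+\kappa))$. Lemma 1 and (6) give $m\le ct_0(\kappa+\omega^2m)$. Since $\omega^2t_0=o(1)$, we obtain $m=O(\kappa t_1)$, and the spread of $x$ has norm $O(\kappa)$.

The seed contributes at least $\kappa t_1$ to $X_{t_0}$. The other forces contribute $o(\kappa t_1)$ in $L^\alpha$. Hence

$$
\mathcal A=\Omega_{t_0}\cap\{X_{t_0}\ge\kappa t_1/2\}
$$

has probability $1-o(1)$.

**Step 4: Normalization.** On $\mathcal A$, define

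$$
\mathbf Y^t=\frac{\tilde{\mathbf y}^t}{X_t},\qquad \mathbf Z^t=\frac{(\mathbf x^t)^\circ}{\kappa+\omega^2X_t},\qquad B_t=1+\|\mathbf Y^t\|+\|\mathbf Z^t\| .
$$

Step 3 gives $\|B_{t_0}1_{\mathcal A}\|_{L^\alpha}\le c$. Let $\tau$ be the first $t\ge t_0$ at which $\mathcal G_t$ fails, $B_t>R$, $X_t\ge\omega^5$, or $t=T_0$. Set $\tau=t_0$ outside $\mathcal A$.

Suppose that $t_0\le t<\tau$ and $X_t\ge\kappa\omega^{-1/4}$. Every point of round $t$ then satisfies

$$
|x-X_t|\le c(\kappa+\omega^2X_t)B_t\le c\omega^{1/4}X_tB_t,\qquad |\tilde y|\le cX_tB_t. \tag{9}
$$

These points lie in $\mathcal K$, so (8) applies. It gives

$$
X_{t+1}=X_t+AK\kappa+O(\omega^2B_tX_t)=X_t\big(1+O(\omega^{1/4})\big). \tag{10}
$$

If $X_t\le2\kappa\omega^{-1/4}$, the seed dominates the error in (10). So the bound $X_t\ge\kappa\omega^{-1/4}$ persists up to time $\tau$.

By (8)–(10),

$$
\mathbf Y^{t+1}=M_\gamma\mathbf Y^t+O(1+\omega^{1/4}B_t),\qquad \mathbf Z^{t+1}=M_1\mathbf Z^t+O(1+\|\mathbf Y^t\|+\omega^{1/4}B_t).
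$$

Apply (6) first to $\mathbf Y$ and then to $\mathbf Z$, and absorb the terms carrying $\omega^{1/4}$. This yields

$$
\max_{t\ge t_0}\|B_t1_{\mathcal A}1_{\{t\le\tau\}}\|_{L^\alpha}\le c. \tag{11}
$$

In particular, the probability of stopping because $B_t>R$ is $o(1)$.

**Step 5: Exponential growth.** At the points of a round $t_0\le t<\tau$, put $Y=\tilde y/X_t$ and

$$
G_t=\operatorname{avg}\sum_{k<K}H\big(\operatorname{Re}(e^{-\mathrm i\psi s_{i,k}}Y_{i,k})-1\big).
$$

The seed is nonnegative and $\omega^2B_t=o(1)$. Thus (8), (9) and Lemma 1 imply

$$
\log(X_{t+1}/X_t)\ge A\omega^2G_t-c\omega^{9/4}B_t^2. \tag{12}
$$

*The gain as an energy balance.* Up to an error $O(\omega^{1/4}B_t)$, a local step maps $Y$ to $Y'=Y-H(Y-e^{\mathrm i\psi s})$. Expanding squares gives

$$
2H\big(\operatorname{Re}(e^{-\mathrm i\psi s}Y)-1\big)=|Y|^2-|Y'|^2-\frac{2-H}H|Y'-Y|^2 .
$$

Summing this identity and applying Lemma 1 and (10), we obtain

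$$
2G_t=\mathcal R_t(Y)+V(\mathbf Y^t)-V(\mathbf Y^{t+1})+O(\omega^{1/4}B_t^2). \tag{13}
$$

Here $\mathcal R_t$ is the following quadratic form in differences between points of the round, evaluated on the indicated coordinate:

$$
\mathcal R_t=\beta(1+\beta)\operatorname{avg}|w-h_i|^2-(1+\beta)\operatorname{var}h^+-\frac{2-H}H\operatorname{avg}\sum_{k<K}|w_{i,k+1}-w_{i,k}|^2 .
$$

*The coordinate $Y$ tracks the clock.* Let $g(s)=e^{\mathrm i\psi(s-1/H)}$ and $\sigma_t=1+\|(\mathbf s^t)^\circ\|$. By (7), $\mathbb E\sigma_t^\alpha\le c$. Taylor expansion gives

$$
g(s+1)=g(s)-H\big(g(s)-e^{\mathrm i\psi s}\big)+O(\psi^2).
$$

Let $s^t$ be the global clock value. Since $|e^{\mathrm iu}-1-\mathrm iu|\le c|u|^{\alpha/2}$, every point of the round satisfies

$$
g(s)=g(s^t)\big(1+\mathrm i\psi(s-s^t)\big)+O\big((\psi\sigma_t)^{\alpha/2}\big).
$$

Thus $g$ commutes with initialization and averaging up to this error. The state $\mathbf e^t=\mathbf Y^t-g(\mathbf s^t)$ therefore obeys

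$$
\mathbf e^{t+1}=M_\gamma\mathbf e^t+O\big((\psi\sigma_t)^{\alpha/2}+\omega^{1/4}B_t\big).
$$

By (6) and (11), $\|\mathbf e^t1_{\{t<\tau\}}\|_{L^2}\le c\varepsilon_t$, where $\varepsilon_t=\psi^{\alpha/2}+\omega^{1/4}+\lambda^{t-t_0}$.

Let $\hat s$ be an ideal clock, driven from zero by the same cohorts with force exactly one. On $\mathcal G_t$, the spread of $s-\hat s$ has $L^2$ norm $O(\omega)$, by (6). Hence differences of $Y$ within the round equal $\mathrm i\psi g(s^t)$ times the corresponding differences of $\hat s$, up to $O(\varepsilon_t)$ in $L^2$. Since $|g|=1$,

$$
\mathbb E\sum_{t_0\le t<\tau}\big|\mathcal R_t(Y)-\psi^2\mathcal R_t(\hat s)\big|\le c\sum_{t_0\le t<T_0}(\psi\varepsilon_t+\varepsilon_t^2)\le c\psi^{1+\alpha/2}T_0+o(T_0). \tag{14}
$$

*The ideal clock gains energy.* Let $v$ and $\Sigma$ refer to $\hat s$, for which $u_i=K$. Given the past, the mean of $\mathcal R_t(\hat s)$ is

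$$
\beta(1+\beta)\big[v^2+(1-\beta+\beta\chi)\Sigma\big]-\nu_HK^2 .
$$

Put $\Lambda=(1+\beta)(1-\beta+\beta\chi+\chi\delta)$. Lemma 2 gives

$$
\mathbb Ev^+-v=qK-\delta v,\qquad \mathbb E\Sigma^+-\Sigma=pq\big((1+\beta)v+K\big)^2-p\Lambda\Sigma .
$$

Sum these identities over $t_0\le t<\tau$ by optional stopping, and write $\bar\tau=\mathbb E(\tau-t_0)$. By (7), the boundary terms are $O(T_0^{2/\alpha})=o(T_0)$.

The first identity yields $\mathbb E\sum v=(qK/\delta)\bar\tau+o(T_0)$. Bound each square below by its tangent at $v=qK/\delta$, where $(1+\beta)v+K=K/\delta$. This gives

$$
\mathbb E\sum v^2\ge\frac{q^2K^2}{\delta^2}\bar\tau-o(T_0),\qquad \mathbb E\sum\Sigma\ge\frac{qK^2}{\Lambda\delta^2}\bar\tau-o(T_0).
$$

Since $\chi\delta\le1/C$ and $\beta<1/2$, we have $\Lambda/(1-\beta+\beta\chi)\le1+\beta+3/C$. Therefore

$$
\mathbb E\sum_{t_0\le t<\tau}\mathcal R_t(\hat s)\ge c_1\bar\tau-o(T_0),\qquad c_1=K^2\nu_H\Big(\frac{\Gamma_H}{1+\beta+3/C}-1\Big)>0. \tag{15}
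$$

*The signal becomes large.* Sum (12) and (13), and insert (14) and (15). By (11), the expected boundary values of $V$ are $o(T_0)$. On $\mathcal A$ we also have $\log(X_\tau/X_{t_0})\le13\log n$. Hence

$$
c_1\psi^2\bar\tau\le26\omega^{-3}+c\psi^{1+\alpha/2}T_0+o(T_0),
$$

so $\bar\tau/T_0\le c(\psi+\psi^{\alpha/2-1})+o(1)$.

Fix $\psi$ so that the first term is at most $1/10$. Then $\mathbb P(\tau=T_0)\le1/10+o(1)$. The other unwanted reasons for stopping have probability $o(1)$. Thus, with probability at least $9/10-o(1)$, the events $\mathcal A$ and $\mathcal G_{T_0}$ hold and $X_\tau\ge\omega^5$.

**Step 6: Overfitting.** On this event, (10) shows that $\Omega(\omega^{-1/4})$ rounds before $\tau$ have $X_t\ge\omega^5/2$. By (9), every point in those rounds has $x\ge\omega^5/3$. By claim 4 and Lemma 1, the value of $\pi$ on the coordinate $r$ reaches $\Omega(\omega^{9-1/4})$.

The force on $r$ is never negative, so this value never decreases. By (7), the spread of $r$ is $O(\omega^9)$ in $L^2$ at every time. Thus, for each $T\ge T_0$ and large $n$, with probability at least $4/5$ the samples are distinct, $\mathcal G_{T_0}$ holds and $r^T\ge\omega^9$.

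The dual formula for the Moreau envelope is

$$
\ell_5(w;z)=\max_{g\ge0,\ \sum_Ug_U\le1}\ \sum_{U\not\ni z}\Big(g_Ur_U-\frac{g_U^2}{2\omega}\Big). \tag{16}
$$

Choose $g_{U^\star}=\omega^{10}$ and all other entries zero. A fresh $z$ lies outside $U^\star$ with probability $1-n^{-2}$. Therefore $\mathbb EF(w^T)\ge\omega^{19}/3$ for every $T\ge T_0$.

For $T\le T_0$, Lemma 1 and (7) give $\mathbb E\|w^T\|\le cT_0=o(s^\star)$. The term $\ell_0$ alone then gives $\mathbb EF(w^T)\ge s^\star/2$. This proves (b) before rescaling.

For (a), only $\ell_2$ and $\ell_5$ depend on $z$. The expected contribution of $\ell_2$ to the gap at $T_0$ is at least $-cT_0n^{-3}$.

Let $\bar\ell(w)\le\|w\|$ be the maximum in (16) with the restriction $U\not\ni z$ removed. The empirical mean of $\ell_5$ is at most $\bar\ell(w)$. Its population mean is at least $(1-n^{-2})\bar\ell(w)$, as seen by using the maximizer for $\bar\ell$. So the contribution of $\ell_5$ is always at least $-n^{-2}\|w\|$.

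On the event of probability $4/5$ above, claim 1 makes the empirical mean of $\ell_5$ zero at $T_0$. Hence $\mathcal E_G(T_0)\ge\omega^{19}/4$.

Finally, replace $\ell$ by $\varsigma^2\ell(\cdot/\varsigma)/\eta$ with $\varsigma=\omega^4/2$, and restore the original learning rate. The iterates are multiplied by $\varsigma$. For large $n$, the new loss has the required smoothness and satisfies Assumptions 1 and 3 with $L_G=D=1$. Both lower bounds become $\Omega(\omega^{27})$, which eventually exceeds $(\log n)^{-28}$. ∎
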